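# The Cost of Following Continuous-Time Mirror Descent: A Dichotomy for Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror prox reproduces the duality-gap guarantee of continuous-time mirror descent at time $T$ with $O(T)$ oracle queries. We ask whether a discrete method can also reproduce the trajectory. We consider smooth regularizers with positive definite Hessian, and Lipschitz monotone operators for which the trajectory and a zero lie in a fixed compact subset of the open domain. In dimension at least four, the answer depends on whether the graph of the regularizer lies in a quadric. If it does, dual averaging computes the state at time $T$ to accuracy $\epsilon$ with $O(T^3/\epsilon)$ queries. If it does not, then for some compact set and some constant accuracy, every randomized method needs $e^{\Omega(T)}$ queries. For convex-concave problems with a separable regularizer and at least two variables per player, every non-quadratic regularizer is exponentially hard. For convex minimization, none is. Finally, for the Euclidean regularizer in unrestricted dimension and small $\epsilon$, the deterministic complexity is $T/\epsilon$ up to logarithmic factors.

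## 1. Introduction

First-order methods are often designed by discretizing a differential equation. Diakonikolas and Orecchia [1] made this systematic. They derive the dynamics from an approximate duality gap, and they measure discretization error by its effect on that gap. Their mirror descent dynamics handles convex minimization, convex-concave saddle-point problems, and monotone variational inequalities with a single analysis. For a Lipschitz operator and a bounded, strongly convex regularizer, mirror prox matches the continuous-time gap bound $O(1/T)$ with $O(T)$ queries [1, Appendix B].

Such results compare guarantees. They leave open whether the discrete method is anywhere near the continuous one. We determine how far they can be strengthened in this direction: how many queries does *any* method need to compute the state of the dynamics at time $T$?

The three problem classes, which share one gap analysis, turn out to have different answers. Assume that the regularizer $\phi$ is smooth with positive definite Hessian, that the operator is $1$-Lipschitz, and that the trajectory and a zero of the operator lie in a compact subset $K$ of the open domain. Theorems 2.2 and 4.3 give the following classification.

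| Problem class | $O(T^3/\epsilon)$ queries suffice, for every $K$ | $e^{\Omega(T)}$ queries are needed, for some $K$ and fixed $\epsilon$ |
|---|---|---|
| Convex minimization | every $\phi$ | never |
| Saddle points, separable $\phi$, both blocks of dimension $\ge2$ | $\phi$ is quadratic | all other $\phi$ |
| Monotone operators, dimension $\ge4$ | the graph of $\phi$ lies in a quadric | all other $\phi$ |

Constants depend on $\phi$ and $K$. The lower bound holds for randomized methods, even if the oracle returns derivatives of all orders. It covers, for example, entropic mirror descent in convex-concave games with three actions per player. The tractable regularizers in the last row include non-Euclidean ones, such as $-\sqrt{1-\|x\|^2}$.

Both sides of the dichotomy come from the trace-free part of the third derivative of $\phi$. If it vanishes identically, the Bregman divergence is symmetric up to a positive weight, and the dynamics is nonexpansive after a change of time. If it is nonzero at even one point, it couples two rotations with frequencies $2$ and $1$ and produces an unstable periodic orbit. This orbit amplifies an exponentially small change in the operator, which can be hidden in exponentially many places.

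For the Euclidean regularizer we also determine the polynomial cost, up to logarithms. When a zero lies within unit distance of the initial point, the standard analysis of Euler's method gives $O(T^2/\epsilon)$ queries. We show that $O((T/\epsilon)\log^3(T/\epsilon))$ suffice in every dimension. For small $\epsilon$, deterministic methods that query operator values need $\Omega(T/\epsilon)$ in dimension $2\lceil T\rceil+1$.

### 1.1. Related Work

Continuous-time mirror descent is due to Nemirovski and Yudin [2]. The discretizations mentioned above are dual averaging [3] and mirror prox [4]. The query complexity of general initial value problems has been studied on a fixed time interval; see Heinrich and Milla [5] and the references there. Hiding a perturbation away from the queries is a standard device in that literature.

The closest work concerns learning in zero-sum games. The dynamics is known to be Hamiltonian for bilinear games [6, 7]. Sato, Akiyama, and Farmer [8] observed chaos numerically for the entropic dynamics in rock-paper-scissors. Cheung and Piliouras [9] proved volume expansion for discrete-time methods. In optimization, Attia and Koren [10] proved that Nesterov's method is exponentially unstable. These results concern particular dynamics or algorithms. We know of no earlier superpolynomial query lower bound for following monotone mirror descent dynamics, and of no earlier classification of the regularizers.

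We use several classical ideas. The characterization of quadrics by their cubic form is the Maschke–Pick–Berwald theorem [11]. Weighted Bregman divergences are studied in [12]. Instability at a $2{:}1$ resonance is familiar from mechanics [13]. The Euclidean upper bound combines Butcher's nonlinear stability of Gauss methods [14] with doubling of the time variable, in the manner of Kuznetsov [15].

### 1.2. Notation

Throughout, $n\ge2$, $T\ge1$, $0<\epsilon\le1/2$, and $\|\cdot\|$ is the Euclidean norm. We write $x^{(t)}$ for the state at time $t$ and $\dot x$ for its time derivative. The Bregman divergence of $\psi$ is
$$D_\psi(z',z)=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle .$$
For a symmetric trilinear form $\mathcal C$, we regard $\mathcal C[u]$ as a matrix and $\mathcal C[u,u]$ as a vector. Multilinear forms are extended to complex vectors without conjugation. In Sections 2–4, the positive constants $c,C$ may depend on $\phi$ and $K$, but not on $T$, $\epsilon$, or the instance.

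### 1.3. Preliminaries

A *regularizer* is a $C^\infty$ function $\phi$ on an open convex set $U\subseteq\mathbb R^n$ with $\nabla^2\phi\succ0$. A simplex is covered by taking affine coordinates on its relative interior. The conjugate $\psi=\phi^*$ is smooth on the connected open set $Z=\nabla\phi(U)$, where $\nabla\psi$ is the inverse of $\nabla\phi$.

An operator $F$ is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. We study the dynamics
$$\dot z^{(t)}=-F(x^{(t)}),\qquad x^{(t)}=\nabla\psi(z^{(t)}),\qquad z^{(0)}=\nabla\phi(x^{(0)}).\tag{CT-MD}$$
This is the dynamics of [1], with time measured by the accumulated weight $A^{(t)}$. If $F(x^*)=0$, then
$$\frac{d}{dt}D_\phi(x^*,x^{(t)})=-\langle F(x^{(t)}),x^{(t)}-x^*\rangle\le0.\tag{1.1}$$

**Definition 1.1.** Let $K\subset U$ be compact. A *$(K,T)$-instance* consists of a point $x^{(0)}$ and a monotone, $1$-Lipschitz operator $F:\mathbb R^n\to\mathbb R^n$ with a zero in $K$, such that the solution of (CT-MD) exists and has $x^{(t)}\in K$ on $[0,T]$.

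A method knows $\phi,K,T,\epsilon,x^{(0)}$ and may query $F$ adaptively at arbitrary points. It *follows the dynamics to accuracy $\epsilon$* if its output is within $\epsilon$ of $x^{(T)}$ with probability at least $2/3$.

**Definition 1.2.** A function $\phi$ has a *quadric graph* if $Q(x,\phi(x))\equiv0$ for a nonzero polynomial $Q$ of degree at most two.

The equivalence in the next fact is the Maschke–Pick–Berwald theorem for graphs. Appendix A proves the whole statement.

**Fact 1.3.** *A regularizer $\phi$ has a quadric graph if and only if, for every $x\in U$, there is a vector $\xi$ with*
$$\nabla^3\phi(x)[u,u,u]=3\langle\xi,u\rangle\,\nabla^2\phi(x)[u,u]\quad\text{for all }u.\tag{1.2}$$
*In that case there is a smooth function $\omega>0$ on $Z$ such that*
$$\omega(z')D_\psi(z,z')=\omega(z)D_\psi(z',z)\quad\text{for all }z,z'\in Z.\tag{1.3}$$

We also use Lyapunov's center theorem [16].

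**Fact 1.4.** *Let $H$ be smooth near the origin with $\nabla H(0)=0$, and let $\Omega$ be invertible and skew-symmetric. Suppose that $\Omega\nabla^2H(0)$ has simple eigenvalues $\pm i\theta$, where $\theta>0$, and no other eigenvalue in $i\theta\mathbb Z$. Then $\dot z=\Omega\nabla H(z)$ has nonconstant periodic orbits that shrink to the origin and whose periods tend to $2\pi/\theta$.*

## 2. Discretization with Polynomial Error Growth

Fix $r>0$ such that the closed $r$-neighborhood $K'$ of $\nabla\phi(K)$ lies in $Z$. For $z,\tilde z\in K'$, write $x=\nabla\psi(z)$ and $\tilde x=\nabla\psi(\tilde z)$. Taylor's theorem near the diagonal and compactness away from it give
$$\begin{gathered}
D_\psi(\tilde z,z)\ge c\|\tilde z-z\|^2,\qquad \|\tilde x-x\|\le C\|\tilde z-z\|,\\
\|\tilde x-x-\nabla^2\psi(z)(\tilde z-z)\|\le C\|\tilde z-z\|^2.
\end{gathered}\tag{2.1}$$
Also $\|F(x)\|\le C$, because $F$ has a zero in $K$.

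We compare the solution $z$ of a $(K,T)$-instance with a continuous, piecewise $C^1$ curve $\tilde z:[0,T']\to K'$, where $T'\le T$, satisfying
$$\tilde z^{(0)}=z^{(0)},\qquad\|\dot{\tilde z}+F(\tilde x)\|\le\delta\le1.$$
Even when the two curves are evaluated at different times, monotonicity gives
$$\langle\tilde x-x,\dot{\tilde z}-\dot z\rangle\le\delta\|\tilde x-x\|.\tag{2.2}$$

### 2.1. The Discretization Error

**Proposition 2.1.** *If $\phi$ has a quadric graph, or if $F=\nabla f$ for a convex function $f$, then $\|\tilde z^{(t)}-z^{(t)}\|\le C\delta T^2$ for all $t\le T'$.*

*Proof. Quadric graphs.* Let $\Gamma(z,z')$ be the common value of the two sides of (1.3). Differentiating the left side in $z$ and the right side in $z'$ gives
$$\nabla_z\Gamma(z,\tilde z)=\omega(\tilde z)(x-\tilde x),\qquad\nabla_{\tilde z}\Gamma(z,\tilde z)=\omega(z)(\tilde x-x).$$
Give each curve its own clock, by $ds=dt/\omega(z^{(t)})$ and $ds=dt/\omega(\tilde z^{(t)})$, respectively. At equal values of $s$, (2.1) and (2.2) yield
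$$\frac{d\Gamma}{ds}=\omega(z)\omega(\tilde z)\langle\tilde x-x,\dot{\tilde z}-\dot z\rangle\le C\delta\sqrt\Gamma .$$
Hence $\|\tilde z-z\|\le C\delta s$ at equal clock values. Since $\omega$ is Lipschitz on $K'$, the original times at which the two clocks show $s$ differ by at most $C\delta s^2$.

Now fix $t\le T'$, and let $s\le CT$ be the smaller of the two clock values at time $t$. One curve reaches $s$ at time $t$, and the other reaches it at most $C\delta T^2$ earlier. Both curves have bounded speed, so the claim follows.

*Gradients.* Let $V=D_\psi(\tilde z^{(t)},z^{(t)})$. By (2.1) and (2.2),
$$\begin{aligned}
\dot V&=\langle\tilde x-x,\dot{\tilde z}-\dot z\rangle+\langle\tilde x-x-\nabla^2\psi(z)(\tilde z-z),\dot z\rangle\\
&\le C\delta\sqrt V+C\|\dot z\|V .
\end{aligned}$$
Thus $\sqrt V\le C\delta T\exp\big(C\int_0^T\|\dot z\|\,dt\big)$. To bound the integral, use (1.1) and convexity:
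$$\frac d{dt}\Big[t\big(f(x^{(t)})-f(x^*)\big)+D_\phi(x^*,x^{(t)})\Big]\le-t\,\nabla^2\psi(z)[\dot z,\dot z].$$
The bracket is nonnegative, so $\int_0^Tt\|\dot z\|^2dt\le C$. The speed bound on $[0,1]$ and Cauchy–Schwarz on $[1,T]$ give $\int_0^T\|\dot z\|\,dt\le C(1+\sqrt{\log T})$. Since $e^{C\sqrt{\log T}}=O(T)$, the claim follows. ∎

### 2.2. Dual Averaging

With $N$ steps of size $h=T/N$, dual averaging is
$$\tilde z^{((k+1)h)}=\tilde z^{(kh)}-hF\big(\nabla\psi(\tilde z^{(kh)})\big),\qquad\tilde z^{(0)}=z^{(0)}.\tag{MD}$$

**Theorem 2.2.** *Let $\phi$ be a regularizer and $K\subset U$ compact. On $(K,T)$-instances, (MD) follows the dynamics to accuracy $\epsilon$ with $O(T^3/\epsilon)$ queries if $\phi$ has a quadric graph or if $F$ is a gradient. In all cases, $e^{O(T)}/\epsilon$ queries suffice.*

*Proof.* Interpolate the iterates linearly. Let $T'$ be the first time at which $\|\tilde z^{(t)}-z^{(t)}\|=r$, or $T$ if there is none. On $[0,T']$ the interpolant lies in $K'$ and has residual $\delta\le Ch$. Proposition 2.1 bounds its error by $ChT^2$.

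If $N$ is a sufficiently large multiple of $T^3/\epsilon$, this error is below $r$, so $T'=T$. Then (2.1) gives $\|\tilde x^{(T)}-x^{(T)}\|\le\epsilon$. For the last statement, replace Proposition 2.1 by Grönwall's bound $\delta e^{CT}$. ∎

**Example 2.3.** For $\phi(x)=-\sqrt{1-\|x\|^2}$, we have $\psi(z)=\sqrt{1+\|z\|^2}$ and may take $\omega=\psi$. Then $1+\Gamma(z,z')=\psi(z)\psi(z')-\langle z,z'\rangle$ is the hyperbolic cosine of the hyperbolic distance. After the change of time, every monotone operator therefore generates a nonexpansive flow in hyperbolic space.

## 3. Instability in Continuous Time

In this section and the next, we treat two settings together.

- **(M)** $n\ge4$, and $\phi$ does not have a quadric graph. Put $S=I$.
- **(S)** $x=(v,w)$, both blocks have dimension at least two, $U$ is a product, and $\phi(v,w)=\phi_1(v)+\phi_2(w)$ is not a quadratic polynomial. Put $S=\operatorname{diag}(I,-I)$.

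In setting (S), the hard operators must have the form $S\nabla\Phi$. Such an operator is monotone exactly when $\Phi$ is convex-concave.

**Normalization.** The substitution $x=x^*+Ay$, with $A$ invertible and $F$ replaced by $A^\top F(x^*+A\,\cdot)$, preserves monotonicity and (CT-MD). A block-diagonal $A$ also preserves setting (S). Subtracting an affine function from $\phi$ only translates $z$. We may thus move any chosen point of $U$ to the origin and assume
$$\psi(0)=0,\qquad\nabla\psi(z)=z+\tfrac12\mathcal C[z,z]+O(\|z\|^3),\qquad\mathcal C=-\nabla^3\phi(0).$$
These changes affect distances and Lipschitz constants by fixed factors. Multiplying $F$ by a constant rescales time, so it suffices to construct operators whose Lipschitz constants are bounded independently of $T$.

### 3.1. Choice of the Operator

**Lemma 3.1.** *In either setting, the origin can be chosen so that some orthonormal vectors $e_1,\dots,e_4$ satisfy*
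$$\mathcal C[e_1-ie_2,\;e_3+ie_4,\;e_3+ie_4]\ne0.\tag{3.1}$$
*In setting (S), $e_1,e_3$ lie in one block and $e_2,e_4$ in the other.*

*Proof.* It suffices to arrange
$$\mathcal C[e_1,e_3,e_3]\ne\mathcal C[e_1,e_4,e_4].\tag{3.2}$$
Indeed, the values of the expression in (3.1) for $e_2$ and for $-e_2$ then have a sum with nonzero real part.

In setting (S), choose a point where the third derivative is nonzero on one block. On the unit sphere of that block, $u\mapsto\mathcal C[u,u,u]$ is odd and nonzero. The sphere is connected, so this function has a nonzero derivative at some $e_3$ in some unit tangent direction $e_1$. Take any orthonormal $e_2,e_4$ in the other block. The left side of (3.2) is nonzero, and the right side is zero.

In setting (M), choose a point where (1.2) fails, and suppose that no orthonormal triple satisfies (3.2). Then, for every unit vector $e$, the restriction of the form $\mathcal C[e]$ to $e^\perp$ is a multiple of the identity.

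The tensor with cubic form $3\langle\xi,u\rangle\|u\|^2$ has the same property, and its trace is $(n+2)\xi$. Subtracting a suitable such tensor leaves a nonzero trace-free tensor $\mathcal C_0$ with
$$\mathcal C_0[e,u,u]=-\frac{\mathcal C_0[e,e,e]}{n-1}\qquad\text{for all orthonormal }e,u.$$
Let $g(\theta)$ be its cubic form along any great circle. Then
$$g'(\theta)=-\frac3{n-1}\,g(\theta+\pi/2).$$
The only possible frequencies of $g$ are $\pm1,\pm3$. Frequency $k$ requires $ik=-3i^k/(n-1)$. This is impossible for $k=\pm1$, and it forces $n=2$ for $k=\pm3$. Hence $\mathcal C_0=0$, a contradiction. So (3.2) holds for some triple, and $n\ge4$ leaves room for $e_2$. ∎

Let $Y_1=\operatorname{span}(e_1,e_2)$ and $Y_2=\operatorname{span}(e_3,e_4)$. Define the skew-symmetric matrix $\Omega$ by
$$\Omega e_1=2e_2,\qquad\Omega e_2=-2e_1,\qquad\Omega e_3=e_4,\qquad\Omega e_4=-e_3,$$
and $\Omega=0$ on $(Y_1\oplus Y_2)^\perp$. The operator $F(x)=-\Omega x$ is monotone. In setting (S) it comes from a bilinear game, since $\Omega$ exchanges the blocks. Its dynamics is
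$$\dot z=\Omega\nabla\psi(z).\tag{3.3}$$

### 3.2. An Unstable Periodic Orbit

Fix a closed ball $\mathcal B\subset Z$ centered at the origin, and put
$$K=\nabla\psi(\mathcal B),\qquad\mathcal O=\{z\in\mathcal B:\psi(z)<\min\nolimits_{\partial\mathcal B}\psi\}.$$
The set $\mathcal O$ is an open neighborhood of the origin. A trajectory along which $\psi$ does not increase cannot leave it.

**Proposition 3.2.** *Some point $p\in\mathcal O$ lies on a nonconstant periodic orbit of (3.3), of period $\tau$, with the following properties.*

1. *The derivative $\Lambda$ at $p$ of the time-$\tau$ map has a real eigenvalue less than $-1$.*
2. *The dual and primal velocities $p'=\Omega\nabla\psi(p)$ and $q=\nabla^2\psi(p)p'$ satisfy $\langle Sp',q\rangle\ne0$.*

*Proof.* The space $Y_1\oplus Y_2$ is invariant, and the linearization on it has eigenvalues $\pm2i,\pm i$. Fact 1.4 gives a sequence of periodic orbits with amplitudes $\rho=\max_t\|z^{(t)}\|\to0$ and periods $\tau\to\pi$. The rescaled orbits $\zeta=z/\rho$ satisfy
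$$\dot\zeta=\Omega\zeta+\tfrac\rho2\Omega\,\mathcal C[\zeta,\zeta]+O(\rho^2).$$
A subsequence converges, uniformly on bounded intervals, to a $\pi$-periodic unit solution of $\dot\zeta=\Omega\zeta$. Since $e^{\pi\Omega}=-I$ on $Y_2$, the limit lies in $Y_1$. After a time shift, it is
$$\zeta_0^{(t)}=\cos(2t)e_1+\sin(2t)e_2 .$$

*The period.* Variation of constants gives
$$(e^{-\tau\Omega}-I)\zeta^{(0)}=\frac\rho2\int_0^\pi e^{-t\Omega}\Omega\,\mathcal C[\zeta_0,\zeta_0]\,dt+o(\rho).$$
The $Y_1$-component of the integrand changes sign under $t\mapsto t+\pi/2$, so it integrates to zero. The $Y_1$-component of the left side has norm $(2+o(1))|\sin\tau|$. Therefore $\tau=\pi+o(\rho)$.

*The derivative.* The variational equation along the orbit has matrix $\Omega(I+\rho\,\mathcal C[\zeta_0]+o(\rho))$. With the estimate for $\tau$, this gives
$$\Lambda=e^{\pi\Omega}(I+\rho\,\Omega\Sigma)+o(\rho),\qquad\Sigma=\int_0^\pi e^{-t\Omega}\,\mathcal C[\zeta_0]\,e^{t\Omega}\,dt .$$
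Let $\Omega_2,\Sigma_2$ be the diagonal blocks on $Y_2$. The matrix $\Sigma_2$ is symmetric, and it has trace zero because $\int_0^\pi\zeta_0\,dt=0$. For $b=e_3+ie_4$ we have $e^{t\Omega}b=e^{-it}b$, so (3.1) gives
$$\Sigma_2[b,b]=\int_0^\pi e^{-2it}\,\mathcal C[\zeta_0,b,b]\,dt=\frac\pi2\,\mathcal C[e_1-ie_2,b,b]\ne0 .$$
Thus $\det\Sigma_2=-\gamma_0^2$ for some $\gamma_0>0$, and $\Omega_2\Sigma_2$ has characteristic polynomial $\gamma^2-\gamma_0^2$.

For fixed real $\gamma$, consider $\Lambda+(1+\rho\gamma)I$. Its block on $Y_2$ is $\rho(\gamma I-\Omega_2\Sigma_2)+o(\rho)$, its block on $Y_2^\perp$ is $2I+O(\rho)$, and the off-diagonal blocks are $O(\rho)$. Taking a Schur complement,
$$\det\big(\Lambda+(1+\rho\gamma)I\big)=2^{n-2}\rho^2\big(\gamma^2-\gamma_0^2+o(1)\big).$$
For small $\rho$, this changes sign between $\gamma_0/2$ and $2\gamma_0$, which proves the first property.

Finally, at $p=z^{(0)}$ both velocities are $\rho(2e_2+o(1))$, and $Se_2=\pm e_2$. Any orbit far enough along the sequence therefore has both properties and lies in $\mathcal O$. ∎

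## 4. A Lower Bound for Every Discretization

We now fix this orbit and let $T\to\infty$. A small bump added to a skew-symmetric operator would destroy monotonicity, so we first add a little damping. The damping has a second use: it prevents the trajectory from meeting the same bump twice.

**Choice of constants.** Split $\mathbb R^n=E_+\oplus E_-$ into $\Lambda$-invariant subspaces, where $E_+\ne\{0\}$ corresponds to the eigenvalues of modulus greater than one and $E_-$ to the rest. Fix $\lambda>1$ below all the moduli on $E_+$. Choose $\kappa>0$ so small that
$$\nu=1+3\kappa\quad\text{satisfies}\quad\nu^{11}\le\lambda-\kappa .$$
There are norms on the two subspaces with $|\Lambda u|\ge\lambda|u|$ on $E_+$ and $|\Lambda u|\le(1+\kappa)|u|$ on $E_-$. On $\mathbb R^n$, put $|u|=\max(|u_+|,|u_-|)$.

Since $\Lambda p'=p'$, we have $p'\in E_-$. By Proposition 3.2, adding a suitable multiple of $p'$ to a nonzero vector of $E_+$ gives a vector $d$ with
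$$\langle Sd,q\rangle=0,\qquad d_+\ne0.\tag{4.1}$$
Rescale the norm on $E_-$ so that $|d_-|<|d_+|$.

### 4.1. The Reference Trajectory

Set
$$m=\lfloor T/\tau\rfloor,\qquad\mu=\nu^{-2m},\qquad F_0(x)=-\Omega x+\mu x .$$
In setting (S), $F_0$ still has the form $S\nabla\Phi$. Along its dynamics,
$$\frac d{dt}\psi(z^{(t)})=-\mu\|x^{(t)}\|^2,\tag{4.2}$$
so $\mathcal O$ is forward invariant.

Write the time-$\tau$ map, in coordinates centered at $p$, as $\Psi(u)=\Lambda u+R(u)$. It is smooth jointly in $u$ and $\mu$. Hence there are constants $\eta,C_1>0$ such that, for all small $\mu$ and all $|u|,|u'|\le2\eta$, we have $p+u\in\mathcal O$ and
$$|R(0)|\le\kappa C_1\mu,\qquad|R(u)-R(u')|\le\kappa|u-u'| .$$

For such $u,u'$, put $\Delta=u'-u$ and $\Delta'=\Psi(u')-\Psi(u)$. If $|\Delta_-|\le|\Delta_+|$, then $|\Delta'_+|\ge(\lambda-\kappa)|\Delta|$ and $|\Delta'_-|\le(1+2\kappa)|\Delta|$. Consequently,
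$$|\Delta_-|\le|\Delta_+|\quad\Longrightarrow\quad|\Delta'_-|\le|\Delta'_+|\ \text{ and }\ |\Delta'|\ge\nu^{11}|\Delta|.\tag{4.3}$$

**Lemma 4.1.** *For large $T$, there are $u_0,\dots,u_m$ with $u_{k+1}=\Psi(u_k)$ and $|u_k|\le C_1\sqrt\mu$.*

*Proof.* Consider the compact convex set of sequences with $|u_k|\le C_1\mu\nu^k$. These bounds are at most $C_1\sqrt\mu\le\eta$, and they imply $|R(u_k)|\le2\kappa C_1\mu\nu^k$. Map such a sequence to the sequence $u'$ with $(u'_0)_-=0$, $(u'_m)_+=0$, and, for $0\le k<m$,
$$(u'_{k+1})_-=\big(\Lambda u_k+R(u_k)\big)_-,\qquad(u'_k)_+=\Lambda^{-1}\big(u_{k+1}-R(u_k)\big)_+ .$$
The first expression has norm at most $C_1\mu\nu^{k+1}$. The second has norm at most $\lambda^{-1}(1+5\kappa)C_1\mu\nu^k\le C_1\mu\nu^k$. The map is continuous and preserves the set, so Brouwer's theorem gives a fixed point. A fixed point is an orbit of $\Psi$. ∎

All hard instances start from $z^{(0)}=p+u_0$. From now on, $z^{(t)},x^{(t)}$ denote the trajectory of $F_0$ from this point.

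### 4.2. Hidden Perturbations

Choose a smooth function $\chi$, compactly supported in the open unit ball, with $\int_{\mathbb R}\chi(sq)\,ds=1$. Put
$$\beta(y)=-\langle Sd,y\rangle\chi(y),\qquad g=S\nabla\beta .$$
By (4.1), $g(sq)=-\chi(sq)\,d$. Let $1/\sigma_0$ be a Lipschitz constant of $g$. For $1\le j\le M=\lfloor\mu^{-1/2}\rfloor$ and $0\le\sigma\le\sigma_0$, define
$$t_j=j\mu,\qquad x_j=x^{(t_j)},\qquad F_{j,\sigma}(x)=F_0(x)+\sigma\mu^3g\Big(\frac{x-x_j}{\mu^2}\Big).$$

The perturbation is $\mu$-Lipschitz and $F_0$ is $\mu$-strongly monotone, so $F_{j,\sigma}$ is monotone. In setting (S), it has the form $S\nabla\Phi$. The perturbation and its potential are supported in the open ball $B_j$ of radius $\mu^2$ about $x_j$. For large $T$, the operator is $3$-Lipschitz, and it vanishes at the origin because $x_j\to\nabla\psi(p)\ne0$.

Let $t_*=2\sqrt\mu$. Below, $o(1)$ refers to $T\to\infty$, uniformly in $j$ and $\sigma$.

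**Lemma 4.2.** *For large $T$, the balls $B_j$ are disjoint. The dual trajectory of $F_{j,\sigma}$ stays in $\mathcal O$. For $t\ge t_*$, it coincides with the trajectory of $F_0$ started from $z^{(0)}+\Delta_0$, where $\Delta_0$ is continuous in $\sigma$ and*
$$\Delta_0=\sigma\mu^5\big(d+o(1)\big).$$

*Proof.* Denote the perturbed trajectory by $\tilde z,\tilde x$. On $[0,t_*]$, both dual trajectories are within $o(1)$ of $p$, and both primal velocities are $q+o(1)$. In particular, the centers $x_j$ are at least $\mu\|q\|/2$ apart, so the balls are disjoint.

Let $s_0=2/\|q\|$. The two trajectories agree until time $t_j-s_0\mu^2$, because the reference trajectory has not yet entered $B_j$. At later times $t=t_j+s\mu^2\le t_*$, the velocity estimate gives
$$\frac{\tilde x^{(t)}-x_j}{\mu^2}=sq+(1+|s|)\,o(1).$$
So, up to time $t_*$, the perturbation acts only when $|s|\le s_0$. The integral of its norm is $O(\sigma\mu^5)$, and its total contribution to $\int\dot{\tilde z}\,dt$ is
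$$-\sigma\mu^5\int_{-s_0}^{s_0}g\big(sq+o(1)\big)\,ds=\sigma\mu^5\big(d+o(1)\big).$$

Grönwall's inequality gives $\|\tilde z-z\|=O(\sigma\mu^5)$ on $[0,t_*]$. The unperturbed vector field therefore contributes only $O(t_*\sigma\mu^5)$ to the difference, and
$$\tilde z^{(t_*)}-z^{(t_*)}=\sigma\mu^5\big(d+o(1)\big).$$
Running the dynamics of $F_0$ backward for time $t_*=o(1)$ defines $\Delta_0$ and preserves this estimate. Continuity in $\sigma$ follows from continuous dependence of solutions on parameters.

It remains to exclude a return to $B_j$. Since $t_*-t_j\ge\sqrt\mu$, (4.2) gives
$$\psi(\tilde z^{(t_*)})\le\psi(z^{(t_j)})-c\mu^{3/2}+O(\mu^5).$$
On $\nabla\phi(B_j)$, however, $\psi\ge\psi(z^{(t_j)})-O(\mu^2)$. As $\psi$ does not increase along the dynamics of $F_0$, the trajectory never returns. ∎

### 4.3. The Query Bound

**Theorem 4.3.** *Let $\phi$ be a regularizer satisfying (M) or (S). There are a compact set $K\subset U$ and constants $\epsilon_0,c,T_0>0$ such that, for every $T\ge T_0$, any randomized method that follows the dynamics to accuracy $\epsilon_0$ on all $(K,T)$-instances makes at least $e^{cT}$ queries in the worst case.*

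*This holds for $C^\infty$ operators, even if each query returns all their derivatives. In setting (S), it holds for the operators of convex-concave functions, even if function values are also returned.*

*Proof.* Fix $j$, and put $\Delta_k(\sigma)=\Psi^k(u_0+\Delta_0)-u_k$. These vectors are continuous in $\sigma$ and vanish at $\sigma=0$. For large $T$, Lemma 4.2 and the choice of $d$ give $|(\Delta_0)_-|\le|(\Delta_0)_+|$.

Suppose that $\max_{k\le m}|\Delta_k|\le\eta$. Then (4.3) applies at every step. The norms $|\Delta_k|$ are nondecreasing, and
$$|\Delta_m|\ge\nu^{11m}|\Delta_0|\ge c\,\sigma\nu^{11m}\mu^5=c\,\sigma\nu^m .$$
For $\sigma=\sigma_0$ and large $T$, this is a contradiction. By continuity, some $\sigma_j\in(0,\sigma_0)$ has $\max_{k\le m}|\Delta_k|=\eta$, and hence $|\Delta_m|=\eta$. Let $F_j=F_{j,\sigma_j}$.

The remaining time $T-m\tau$ is less than $\tau$, so it changes the separation by a bounded factor. Also, $\nabla\psi$ is bi-Lipschitz on $\mathcal B$. Thus the primal states of $F_0$ and $F_j$ at time $T$ are more than $2\epsilon_0$ apart, for a constant $\epsilon_0>0$ independent of $j$ and $T$.

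Now run a method with at most $N$ queries on $F_0$. The balls are disjoint, so some $B_j$ is queried with probability at most $N/M$. Unless this happens, the run on $F_j$ with the same random choices is identical. No output is correct for both operators. The success probability on $F_j$ is therefore at most $1/3+N/M$, which forces
$$N\ge M/3=\lfloor\nu^m\rfloor/3\ge e^{cT}.\qquad∎$$

By Theorem 2.2, the complexity at accuracy $\epsilon_0$ is thus $e^{\Theta(T)}$ in both settings.

**Remark 4.4.** The gap bounds of [1] concern a time average of the trajectory. For our hard pairs,
$$\tilde z^{(T)}-z^{(T)}=(\Omega-\mu I)\int_0^T(\tilde x^{(t)}-x^{(t)})\,dt+O(\mu^5).$$
The left side is bounded away from zero. Computing $\frac1T\int_0^Tx^{(t)}dt$ to accuracy $c/T$ therefore also takes exponentially many queries.

## 5. The Euclidean Regularizer

Let $\phi=\frac12\|\cdot\|^2$, so that $\dot x=-F(x)$. In this section, $F$ is monotone and $1$-Lipschitz, it has a zero $x^*$ with $\|x^{(0)}-x^*\|\le1$, and all constants are absolute. For the analysis we translate $x^*$ to the origin. Then (1.1) gives $\|x^{(t)}\|\le1$ and $\|\dot x^{(t)}\|\le1$ for all $t\ge0$.

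### 5.1. Upper Bound

The trajectory need not have bounded higher derivatives, so the usual analysis of a high-order method does not apply. We instead compare the method with a *randomly time-shifted* trajectory. Monotonicity holds for each shift, and averaging over the shift supplies the smoothness.

Divide $[0,T]$ into $N$ steps of length $h\le1/2$. On a step $[a,a+h]$, let $\tau_1,\dots,\tau_s$ be the Gauss–Legendre nodes. The associated quadrature has positive weights summing to $h$, and it is exact up to degree $2s-1$. Starting from $y^{(0)}=x^{(0)}$, define on each step polynomials of degree at most $s$ by
$$\begin{gathered}
P_0\equiv y^{(a)},\qquad P_{l+1}(a)=y^{(a)},\qquad\dot P_{l+1}(\tau_i)=-F(P_l(\tau_i)),\\
y^{(t)}=P_s(t)\quad\text{on }[a,a+h].
\end{gathered}\tag{GL}$$
Each step uses $s^2$ queries.

Let $\vartheta$ be the sum of $s$ independent uniform variables on $[0,4h]$, and put
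$$W^{(t)}=\tfrac12\,\mathbb E\,\|y^{(t)}-x^{(t+\vartheta)}\|^2 .$$

**Proposition 5.1.** *If $\|y^{(a)}\|\le2$, then $W^{(a+h)}\le W^{(a)}+20\cdot2^{-s}$.*

*Proof.* For a polynomial $P$ of degree at most $s$, Cauchy–Schwarz and exactness of the quadrature give $\int_a^{a+h}\|\dot P\|\,dt\le h\max_i\|\dot P(\tau_i)\|$. By induction, $\sup\|P_{l+1}-P_l\|\le2h^{l+1}$. Hence every $P_l$ has norm at most $4$ on the step, and at the nodes
$$\|\dot y\|\le4,\qquad\|\dot y+F(y)\|\le2\cdot2^{-s}.$$
At each node, monotonicity now gives
$$\dot W=\mathbb E\,\big\langle\dot y+F(x^{(t+\vartheta)}),\,y-x^{(t+\vartheta)}\big\rangle\le10\cdot2^{-s}.$$

Next, let $u$ be a $C^1$ function with $\|\dot u\|\le1$. The $(s+1)$-st derivative of $\mathbb E\,u(t+\vartheta)$ is $(4h)^{-s}$ times an $s$-th finite difference of $\dot u$, so its norm is at most $(2h)^{-s}$. On the step, the degree-$s$ Taylor polynomial at $a$ therefore approximates both this average and its derivative to within $2^{-s}$.

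Apply this to $u=x$ and $u=\frac12\|x\|^2$ in the expansion
$$W=\tfrac12\|y\|^2-\langle y,\mathbb E\,x^{(t+\vartheta)}\rangle+\tfrac12\mathbb E\,\|x^{(t+\vartheta)}\|^2 .$$
We obtain a polynomial $\widetilde W$ of degree at most $2s$ with $|W-\widetilde W|\le5\cdot2^{-s}$ on the step. At the nodes, the derivatives of $W$ and $\widetilde W$ differ by at most $9\cdot2^{-s}$. The quadrature integrates the derivative of $\widetilde W$ exactly, so $W$ increases by at most $(10+19h)2^{-s}$. ∎

**Theorem 5.2.** *Under the assumptions of this section, in every dimension, the deterministic method (GL) follows the dynamics to accuracy $\epsilon$ with $O((T/\epsilon)\log^3(T/\epsilon))$ queries.*

*Proof.* Take $N=\lceil16sT/\epsilon\rceil$, where $s$ is the least positive integer for which $80N2^{-s}\le\epsilon^2$. Then $s=O(\log(T/\epsilon))$ and $\vartheta\le4sh\le\epsilon/4$, so $2W^{(0)}\le\epsilon^2/16$.

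As long as Proposition 5.1 has applied to all earlier steps, a grid point $t$ satisfies
$$2W^{(t)}\le\frac{\epsilon^2}{16}+\frac{\epsilon^2}2,\qquad\|y^{(t)}-x^{(t)}\|\le\sqrt{2W^{(t)}}+\frac\epsilon4\le\epsilon .$$
In particular $\|y^{(t)}\|\le2$, so the induction continues up to $T$. The number of queries is $Ns^2$. ∎

### 5.2. Lower Bound

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for $\epsilon\le c$ and $n=2\lceil T\rceil+1$, the following holds. Every deterministic method that queries values of $F$ and follows the dynamics to accuracy $\epsilon$ on all instances of this section needs at least $cT/\epsilon$ queries.*

*Proof.* Let $m=\lceil T\rceil$ and $\mu=1/(4T)$. On $\mathbb C^m\times\mathbb R$, define
$$F_0(u,y)=\Big(\big((\mu-\tfrac{ij}{2m})u_j\big)_{j=1}^m,\ \mu y\Big),$$
and start from $u_j=m^{-1/2}$, $y=0$. For $t,t'\in[0,T]$ and $\theta=|t-t'|/4$,
$$\|u^{(t)}-u^{(t')}\|^2\ge4e^{-1/2}\cdot\frac1m\sum_{j=1}^m\sin^2\frac{j\theta}m .$$
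If $\theta\le\pi/2$, the average is at least $4\theta^2/(3\pi^2)$. If $\pi/2\le\theta\le m/4$, summing a geometric series bounds it below by $\frac12-\frac1{2m\sin(\theta/m)}\ge\frac16$. Hence, for an absolute constant $c_1>0$,
$$\|u^{(t)}-u^{(t')}\|\ge c_1\min(1,|t-t'|).\tag{5.1}$$

Suppose the method makes $N$ queries on $F_0$. Let $\mathcal Q$ consist of their $u$-components and the origin, and put
$$F_1(u,y)=F_0(u,y)-\big(0,\ \mu\operatorname{dist}(u,\mathcal Q)\big).$$
The perturbation is $\mu$-Lipschitz, so $F_1$ is monotone and $1$-Lipschitz. It vanishes at the origin, gives the same answers to the queries, and has the same $u$-trajectory.

Let $\ell=\min\{1,T/(2N+2)\}$. By (5.1), the times at which $u^{(t)}$ is closer than $c_1\ell/2$ to a given point form a set of diameter at most $\ell$. Thus $\operatorname{dist}(u^{(t)},\mathcal Q)\ge c_1\ell/2$ on at least half of $[0,T]$. Under $F_1$,
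$$y^{(T)}=\mu\int_0^Te^{-\mu(T-t)}\operatorname{dist}(u^{(t)},\mathcal Q)\,dt\ge c_2\ell$$
for an absolute constant $c_2>0$, whereas $y^{(T)}=0$ under $F_0$. Correctness on both instances requires $c_2\ell\le2\epsilon$. For $\epsilon\le c_2/8$, this gives $N\ge c_2T/(8\epsilon)$. ∎

## 6. Conclusion

For interior trajectories in dimension at least four, the discretization guarantee for monotone mirror descent can be strengthened from the gap to the trajectory, at subexponential cost, exactly when the regularizer has a quadric graph. For every other smooth regularizer with positive definite Hessian, no choice of integrator achieves this. This gives a reason to measure discretization error through the gap, as in [1].

We have not classified regularizers in dimensions two and three, nor treated trajectories that approach the boundary. The optimal polynomial cost for non-Euclidean quadrics, and the randomized complexity in the Euclidean case, also remain open.

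## Appendix A. Properties of Quadric Regularizers

We prove Fact 1.3. Let $f$ be smooth with positive definite Hessian on a connected open subset of $\mathbb R^n$. Subscripts denote partial derivatives. For a constant $\kappa$, an affine function $\ell$, and $\omega=\kappa f+\ell$, the product rule gives
$$\big(\tfrac\kappa2f^2+\ell f\big)_{ijk}=\omega f_{ijk}+\omega_if_{jk}+\omega_jf_{ik}+\omega_kf_{ij}.\tag{A.1}$$

**A quadric graph implies (1.2).** Write $Q(x,y)=\frac\kappa2y^2+\ell(x)y+Q_0(x)$, where $Q_0$ has degree at most two. If $Q(x,f(x))\equiv0$, then (A.1) vanishes. So $f$ satisfies (1.2) wherever $\omega\ne0$.

If $\omega$ vanished on an open set, positive definiteness would force $\kappa=0$, then $\ell=0$, and finally $Q=0$. Thus (1.2) holds on a dense set. It is a closed condition, because $\xi$ is determined continuously by taking a trace. Hence it holds everywhere.

**Condition (1.2) implies a quadric graph.** Polarization gives $f_{ijk}=\xi_if_{jk}+\xi_jf_{ik}+\xi_kf_{ij}$. Contracting with the inverse Hessian yields $(n+2)\xi=\nabla\log\det\nabla^2f$. The right side of (A.1) therefore vanishes for
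$$\omega=(\det\nabla^2f)^{-1/(n+2)}>0 .$$
Differentiate that identity in direction $l$, and subtract the same equation with $k,l$ exchanged. This gives
$$\omega_{il}f_{jk}+\omega_{jl}f_{ik}=\omega_{ik}f_{jl}+\omega_{jk}f_{il}.$$
Contracting $j,k$ with the inverse Hessian shows that $\omega_{il}=\kappa f_{il}$ for a smooth function $\kappa$. Symmetry of third derivatives gives $\kappa_kf_{il}=\kappa_lf_{ik}$, and another contraction gives $(n-1)\nabla\kappa=0$.

So $\kappa$ is constant, and $\omega=\kappa f+\ell$ with $\ell$ affine. By (A.1), $\frac\kappa2f^2+\ell f=-Q_0$ for a polynomial $Q_0$ of degree at most two. The polynomial $Q=\frac\kappa2y^2+\ell y+Q_0$ vanishes on the graph, and it is nonzero because $\partial_yQ=\omega>0$ there.

**Symmetry of the weighted divergence.** At a point $P=(x,f(x))$ of the graph, $\nabla Q(P)=\omega(x)(-\nabla f(x),1)$. Since $Q$ is quadratic, two such points satisfy
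$$0=2\big(Q(P)-Q(P')\big)=\langle\nabla Q(P)+\nabla Q(P'),P-P'\rangle=\omega(x')D_f(x,x')-\omega(x)D_f(x',x).$$

**Passing to the conjugate.** Let $z=\nabla\phi(x)$ and $H=\nabla^2\phi(x)$. The identity $\nabla^2\psi(z)=H^{-1}$ and its derivative give
$$\nabla^2\psi(z)[Hu,Hu]=\nabla^2\phi(x)[u,u],\qquad\nabla^3\psi(z)[Hu,Hu,Hu]=-\nabla^3\phi(x)[u,u,u].$$
Hence $\phi$ satisfies (1.2) exactly when $\psi$ does. Applying the preceding two paragraphs to $f=\psi$ proves (1.3). ∎
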